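# A Switching Inequality for Stochastic Programs with Stationary Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often must a decision be changed if it is to stay $\varepsilon$-optimal for a sampled stochastic program while the sample grows? We count the least number of changes, with hindsight allowed, for a random lsc (lower semicontinuous) function with summable infimum and finite optimal value. Let $\Delta$ be the expected value of perfect information. For independent, identically distributed samples the mean count is at most $\Delta/\varepsilon$. For any stationary sample, the probability that $k$ changes are needed is at most $(1+o(1))(\Delta/\varepsilon)(\log k)/k$, uniformly over all such problems as $k\to\infty$. Both leading constants are best possible. No convexity, compactness or mixing is assumed.

## 1 Introduction

Once its deterministic and induced constraints are expressed through infinite costs, a stochastic program with recourse takes the form

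$$\min\ Ef(x):=E\{f(\boldsymbol\xi,x)\},\qquad x\in\mathbb R^n, \tag{1}$$

where $\boldsymbol\xi$ has distribution $P$ on a space $\Xi$. After $\nu$ observations, one solves instead

$$\min\ E^\nu f(x):=\frac1\nu\sum_{t=1}^\nu f(\xi^t,x),\qquad x\in\mathbb R^n. \tag{2}$$

Korf and Wets [1] justified this substitution for samples taken from a time series. They proved that $E^\nu f$ epi-converges almost surely to $Ef$ when the sample is ergodic, $f$ is a random lsc function, and

$$\pi(\xi):=\inf_x f(\xi,x)$$

is summable. For the independent case see [2], and for extensions see [3].

Under these hypotheses no sample size guarantees a given accuracy, since even scalar ergodic averages can converge arbitrarily slowly [4]. The data may support one decision for a very long time and then overturn it. We ask how many times this can happen: how many changes of decision are needed to be $\varepsilon$-optimal in every one of the problems (2)?

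The hypothesis on $\pi$ already contains the answer. The number of changes is controlled by

$$\Delta:=\inf Ef-E\pi,$$

the *expected value of perfect information* [5], and by no other feature of the problem. Passing from independent to stationary samples costs one logarithm, and this loss occurs already for linear programs with a single first-stage variable.

The results are stated in Sect. 2. Recourse problems are treated in Sect. 3, and chance constraints in Sect. 4.

## 2 Switching Theorem

The following assumptions are in force throughout:

- $(\Xi,\mathcal S,P)$ is a complete probability space;
- $f:\Xi\times\mathbb R^n\to(-\infty,\infty]$ is a random lsc function, i.e., jointly measurable and lsc in $x$;
- $\pi$ is summable and $\inf Ef<\infty$, so that $0\le\Delta<\infty$;
- $\xi^1,\xi^2,\dots$ is a stationary sequence with marginal $P$, defined on a complete probability space with measure $\mathbb P$.

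Fix $\varepsilon>0$. Almost surely, all the sets

$$A^\nu:=\varepsilon\text{-argmin}\,E^\nu f=\{x\mid E^\nu f(x)\le\inf E^\nu f+\varepsilon\}$$

are nonempty. Logarithms are natural, and $C$ denotes absolute constants.

**Definition 2.1.** *Let $N_\varepsilon^T$ be the least number of indices $\nu<T$ with $x^{\nu+1}\ne x^\nu$, over all choices $x^1\in A^1,\dots,x^T\in A^T$. The switching number is $N_\varepsilon:=\sup_TN_\varepsilon^T$.*

**Theorem 2.2 (Switching Theorem).** *Under the standing assumptions:*

(a) *For every integer $k\ge1$, with $c_k:=\log k+2\log\log(k+2)+C$,*

$$E\min\{N_\varepsilon,k\}\le c_k\,\frac{\Delta}{\varepsilon},\qquad\text{and hence}\qquad \mathbb P\{N_\varepsilon\ge k\}\le\frac{c_k}{k}\,\frac{\Delta}{\varepsilon}.$$

(b) *If $Ef(\bar x)<\infty$ and $h:=f(\cdot,\bar x)-\pi$, then*

$$EN_\varepsilon\le\frac C\varepsilon\,E\{h\log(e+h/\varepsilon)\}.$$

(c) *If the sample is iid, or only exchangeable, then $EN_\varepsilon\le\Delta/\varepsilon$.*

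**Theorem 2.3 (sharpness).** *For each $\varepsilon>0$ and each integer $R\ge2$ there are a two-stage linear program, with $n=1$ and finitely many scenarios, and an ergodic sample such that*

$$\Delta\le R\varepsilon,\qquad \mathbb P\{N_\varepsilon\ge R\log R-3R\}\ge1-1/R.$$

*Consequently, the best constant in either inequality of Theorem 2.2(a) is asymptotic to $\log k$. The constant $1$ in Theorem 2.2(c) is also best possible.*

The closest earlier results concern two special integrands. If $x\in\{0,1\}$ and $f(\xi,x)=\xi x$, then $N_\varepsilon$ counts the crossings of $[-\varepsilon,\varepsilon]$ by the sample mean. These are bounded by Bishop's upcrossing inequality [6]. If $f(\xi,x)=|x-\xi|^2$, then $\Delta$ is the variance and $N_\varepsilon$ measures the jumps of order $\sqrt\varepsilon$ in the sample mean. These are bounded by the jump inequalities of Bourgain [7] and of Jones, Kaufman, Rosenblatt and Wierdl [8]; see [9] for Banach-valued jump inequalities under a cotype condition. In both cases ergodic averages obey the same bounds as martingales, up to constants and with no logarithm. Theorem 2.3 shows that this principle fails for general stochastic programs.

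The optimal values $\nu\inf E^\nu f$ form a superadditive process, and upcrossing inequalities for such processes are due to Krawczak [10] and Hochman [11]. They concern values only. We know of no earlier bound on the number of decisions for a general integrand.

The proof of Theorem 2.2 occupies Sects. 5–7. It borrows Calderón's transference [12], the stopping-time construction behind martingale jump inequalities [13], and the separation of long and short scales used in [7,8]. Part (c) combines stopping with the leave-one-out argument for the monotonicity of expected sample values [14]. In place of orthogonality or convexity, we use an auxiliary problem in which the sample can be cut into pieces at a price per cut.

Although Definition 2.1 allows hindsight, the count can be made as the data arrive. Start a *phase* at $\nu=1$. A phase started at $s$ continues as long as $A^s\cap\dots\cap A^\nu\neq\emptyset$. The first $\nu$ for which this fails starts the next phase.

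**Lemma 2.4.** *The number of phases is $N_\varepsilon+1$. If the functions $f(\xi,\cdot)$ have compact level sets, then almost surely some infinite sequence $x^\nu\in A^\nu$ makes exactly $N_\varepsilon$ changes.*

*Proof.* If $s<s'$ start consecutive phases, no selection is constant on $\{s,\dots,s'\}$. Conversely, up to any finite horizon one decision serves each phase. Under the additional assumption the sets $A^\nu$ are compact, so one decision also serves a phase that never ends. □

## 3 Programs with Recourse

In a two-stage problem, $f(\xi,x)=q(x)+Q(\xi,x)$ on the first-stage feasible set $S$ and $f=\infty$ elsewhere. Here $Q$ is the optimal recourse cost. For bounded convex problems one can dispense with hindsight by running the center-of-gravity method [15] within each phase.

**Proposition 3.1.** *Let $S\subset\mathbb R^n$ be compact and convex with nonempty interior. Suppose that each $f(\xi,\cdot)$ is convex and finite on $S$, with oscillation at most $H>\varepsilon$ there. Then $x^\nu\in2\varepsilon\text{-argmin}\,E^\nu f$ can be chosen from $\xi^1,\dots,\xi^\nu$ alone so that the total number of changes is at most*

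$$\big(1+3n\log(H/\varepsilon)\big)(N_\varepsilon+1).$$

*Moreover, $EN_\varepsilon\le C(\Delta/\varepsilon)\log(e+H/\varepsilon)$.*

*Proof.* During a phase started at $s$, let $K^\nu$ be the intersection of the sets $2\varepsilon\text{-argmin}\,E^\mu f$ for $s\le\mu\le\nu$. If $y\in A^s\cap\dots\cap A^\nu$, convexity gives $y+(\varepsilon/H)(S-y)\subset K^\nu$. Hence

$$\operatorname{vol}K^\nu\ge(\varepsilon/H)^n\operatorname{vol}S.$$

Move to the centroid of $K^\nu$ when $\nu=s$, and again whenever the current decision is not in $K^\nu$. By Grünbaum's inequality [16], a convex subset of a convex body that misses its centroid has at most the fraction $1-1/e<e^{-1/3}$ of its volume. So at most $3n\log(H/\varepsilon)$ moves follow the first one in each phase. Lemma 2.4 gives the first bound.

For the second, use $h\le H$ in Theorem 2.2(b) and take the infimum over $\bar x$. □

The logarithmic loss arises when a large cost pushes the decision in one direction and induced constraints then push it back in small steps.

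*Proof of Theorem 2.3.* Put $K=R^2$ and $\delta_i=K^{-i}$. Let $P$ be uniform on $\Xi=\{0,\dots,K-1\}^2$, and let $S=[0,1]$. For $x\in S$ define

$$f((i,0),x)=\varepsilon RK\,(1-x/\delta_i)^+,$$

and, for $1\le l<K$,

$$f((i,l),x)=\begin{cases}0&\text{if }x\le u_{i,l}:=\delta_i(1-l/K),\\ \infty&\text{otherwise.}\end{cases}$$

These are a shortage cost and a capacity constraint, both optimal values of linear recourse problems. We have $\pi=0$ and $\Delta\le Ef(0)=R\varepsilon$.

Let the sample run cyclically through $\Xi$ in lexicographic order, from a uniformly chosen starting point $(i_0,l_0)$. This sequence is stationary and ergodic. The capacities $u_{i,l}$ decrease in lexicographic order.

With probability $1-1/R$ we have $i_0+R<K$. In that event fix $1\le r\le R$ and let $i=i_0+r$. For $l\ge1$, the first visit to $(i,l)$ occurs at a time $\nu\le(r+1)K$. The feasible set is then $[0,u_{i,l}]$, and all sampled costs are nonincreasing on it. The contribution of scenario $(i,0)$ alone gives

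$$E^\nu f(x)-\inf E^\nu f\ \ge\ \frac{\varepsilon R\,(u_{i,l}-x)}{(r+1)\delta_i},\qquad 0\le x\le u_{i,l}.$$

Thus $A^\nu\subset[u_{i,l}-(r+1)\delta_i/R,\ u_{i,l}]$.

For this $i$ there are $R^2-1$ capacities, spaced $\delta_i/R^2$ apart. One decision can serve at most $R(r+1)+1\le(R+1)(r+1)$ of the corresponding visits. These visits therefore force at least $(R-1)/(r+1)-1$ changes. Summing over $r$,

$$N_\varepsilon\ge(R-1)(\log R-1)-R\ge R\log R-3R.$$

Given a large $k$, take the least $R$ with $R\log R-3R\ge k$. Then $R\sim k/\log k$, so

$$k\,\mathbb P\{N_\varepsilon\ge k\}\ge(1-o(1))(\log k)\,\Delta/\varepsilon.$$

Together with Theorem 2.2(a), this determines the best constants asymptotically.

For the iid case, let $x\in\{0,1\}$ and fix an integer $m\ge1$. Let $(f(\xi,0),f(\xi,1))$ equal $((m+1)\varepsilon,0)$, $(0,\infty)$ or $(0,0)$ with probabilities $p$, $p$ and $1-2p$. Then $\Delta=p(m+1)\varepsilon$, and almost surely $A^\nu=\{0\}$ for large $\nu$. If the first $m$ samples include the first scenario but not the second, then $A^m=\{1\}$. Hence

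$$EN_\varepsilon\ge(1-p)^m-(1-2p)^m.$$

Divide by $\Delta/\varepsilon$, let $p\to0$, and then let $m\to\infty$. The right side tends to $1$. □

Periodicity is not the cause of the logarithm. Let the sample jump at each step, with a small probability, to a uniformly chosen scenario. It becomes an irreducible aperiodic Markov chain. Since the argument uses only $(R+1)K$ observations, the same lower bound holds with probability at least $1-2/R$ when the jump probability is small enough.

## 4 Programs with Chance Constraints

Let $S\subset\mathbb R^n$ be closed, for instance the set of decisions within a given budget, and let $G$ be a random lsc function. Consider the requirement

$$x\in S,\qquad P\{\xi\mid G(\xi,x)>0\}\le p,$$

with $p\in(0,1)$. Write $p^\nu(x)$ for the fraction of the first $\nu$ samples with $G(\xi^t,x)>0$.

As in [1, Sect. 4], we allow some slack in the sampled constraint. Fix $\kappa>0$. A *valid answer* at time $\nu$ is either

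- a point $x\in S$ with $p^\nu(x)\le(1+\kappa)p$, or
- the word "infeasible," provided that $p^\nu(x)>p$ for all $x\in S$.

Let $M$ be the supremum over $T$ of the least number of changes in a sequence of valid answers at times $1,\dots,T$.

**Theorem 4.1.** *For every stationary sample and every integer $k\ge1$,*

$$E\min\{M,k\}\le c_k\,(1+2/\kappa).$$

*For iid samples, $EM\le1+2/\kappa$.*

*Proof.* Adjoin to $S$ an isolated point $*$, working in $\mathbb R^{n+1}$. Let $f(\xi,*)=(1+\kappa/2)p$. For $x\in S$, let $f(\xi,x)$ be $1$ if $G(\xi,x)>0$ and $0$ otherwise. Set $f=\infty$ elsewhere. This is a random lsc function with $\Delta\le(1+\kappa/2)p$.

Take $\varepsilon<\kappa p/2$. If $x\in S\cap A^\nu$, comparison with $*$ gives $p^\nu(x)\le(1+\kappa)p$. If $*\in A^\nu$, then $p^\nu>p$ on $S$. Reading $*$ as "infeasible," we get $M\le N_\varepsilon$. Apply Theorem 2.2 and let $\varepsilon\uparrow\kappa p/2$. □

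These bounds do not depend on the dimension, on $G$, or on the risk level $p$.

## 5 Reduction to Finite Models

The functions $\inf E^\nu f$ and the events $\{A^s\cap\dots\cap A^t\ne\emptyset\}$ are measurable by the projection theorem [17, Theorem III.23]. Since $N_\varepsilon^T$ is determined by finitely many such events, it is measurable too. The same reasoning applies to $M$. All further choices will be made for a fixed sample and need not be measurable.

A *finite model* consists of a finite set $X$, a point $\bar x\in X$, and functions $g_t:X\to[0,\infty]$, $t\in\mathbb Z$. We require that $g_t\equiv0$ for $t$ outside some interval $[0,m)$, and that $h_t:=g_t(\bar x)<\infty$ for all $t$. For $I\subset\mathbb Z$ put

$$g_I:=\sum_{t\in I}g_t,\qquad h_I:=\sum_{t\in I}h_t,\qquad W(I):=\min_Xg_I,\qquad\Gamma:=W(\mathbb Z).$$

Then $0\le W(I)\le h_I$, and $W$ is superadditive on disjoint sets. A point $x$ is *$\varepsilon$-optimal for* a finite set $I$ if $g_I(x)\le W(I)+\varepsilon|I|$. From now on, intervals are intervals of integers.

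**Lemma 5.1.** *Let $Ef(\bar x)<\infty$, $h=f(\cdot,\bar x)-\pi$ and $0<\varepsilon'<\varepsilon$. For almost every sample $\xi^1,\dots,\xi^m$ there is a finite model, with $X\subset\mathbb R^n$ and $h_t=h(\xi^{t+1})$ for $0\le t<m$, that has the following property. For every nonempty $I\subset[0,m)$, each point that is $\varepsilon'$-optimal for $I$ is an $\varepsilon$-minimizer over $\mathbb R^n$ of $|I|^{-1}\sum_{t\in I}f(\xi^{t+1},\cdot)$.*

*Proof.* Let $g_t=f(\xi^{t+1},\cdot)-\pi(\xi^{t+1})$ for $0\le t<m$. Let $X$ consist of $\bar x$ and, for each $I$, a point that minimizes $g_I$ over $\mathbb R^n$ to within $\varepsilon-\varepsilon'$. □

## 6 Cutting the Sample

Fix a finite model. A *cut* at $c\in\mathbb Z$ separates $c-1$ from $c$, and the *ends* of $[a,b)$ are the cuts $a$ and $b$. A finite set $\mathcal C$ of cuts divides an interval $I$ into pieces. Let $W_{\mathcal C}(I)$ be the sum of $W$ over these pieces. By superadditivity, adding cuts never increases $W_{\mathcal C}(I)$.

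If each cut has price $\lambda>0$, the least total cost is

$$\Phi(\lambda):=\min_{\mathcal C}\big\{W_{\mathcal C}(\mathbb Z)+\lambda|\mathcal C|\big\}.$$

The function $\Phi$ is nondecreasing, with values in $[0,\Gamma]$. For a bounded interval $Q$, let

$$D_\lambda(Q):=\max_{\mathcal C}\big(W(Q)-W_{\mathcal C}(Q)-\lambda(|\mathcal C|+2)\big)^+.$$

This is the net saving from cutting up $Q$, after paying also for its two ends.

**Lemma 6.1.** *For disjoint bounded intervals $Q_i$ and $\lambda,\mu>0$,*

$$\sum_i\min\{D_\lambda(Q_i),\mu\}\le\Phi(\lambda+\mu)-\Phi(\lambda).$$

*Proof.* Discard the $Q_i$ with $D_\lambda(Q_i)=0$; finitely many remain. Let $\mathcal C$ be optimal at price $\lambda+\mu$. At price $\lambda$ its cost is $\Phi(\lambda+\mu)-\mu|\mathcal C|$. Since $\mathcal C$ splits at most $|\mathcal C|$ of the $Q_i$, this saves at least $\mu$ for each interval that is split.

Now add to $\mathcal C$ the ends of all the other $Q_i$. Each of these intervals becomes a piece, and $W_{\mathcal C}(\mathbb Z)$ does not increase. Inside each, add cuts attaining $D_\lambda(Q_i)$. After paying for all the new cuts, this saves at least $D_\lambda(Q_i)$ for each such interval. The resulting cost is at least $\Phi(\lambda)$. □

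**Corollary 6.2.** *For every interval $J$, bounded or not, and all $\theta,u>0$,*

$$\int_1^\infty\ \sum_{Q\subset J,\ |Q|=\lfloor L\rfloor}\min\{D_{\theta L}(Q),uL\}\,\frac{dL}{L^2}\ \le\ W(J)\log(1+u/\theta),$$

*where the sum is over intervals $Q$.*

*Proof.* Setting $g_t=0$ outside $J$ reduces the claim to the case $J=\mathbb Z$. The intervals of length $\lfloor L\rfloor$ form $\lfloor L\rfloor$ families of disjoint intervals. By Lemma 6.1, the sum is at most $L[\Phi((\theta+u)L)-\Phi(\theta L)]$. For every $V>1$,

$$\int_1^V\big[\Phi((\theta+u)L)-\Phi(\theta L)\big]\frac{dL}L=\int_{\theta V}^{(\theta+u)V}\Phi(\lambda)\frac{d\lambda}\lambda-\int_\theta^{\theta+u}\Phi(\lambda)\frac{d\lambda}\lambda.$$

The right side is at most $\Gamma\log(1+u/\theta)$. □

Group the sample sizes into *blocks* $\Lambda_j:=\{b\in\mathbb N\mid2^{j-1}<b\le2^j\}$, $j\ge0$. The next lemma confines all changes of decision to a few blocks, and its bound has no logarithm.

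**Lemma 6.3.** *There are sets $B(a)\subset\{0,1,\dots\}$ and points $y_j(a)\in X$, for $a\in\mathbb Z$ and $j\ge0$, such that*

$$\sum_{a\in\mathbb Z}|B(a)|\le112\,\Gamma/\varepsilon, \tag{3}$$

*and, whenever $j\notin B(a)$,*

(i) *$y_j(a)=y_{j+1}(a)$;*

(ii) *$y_j(a)$ is $\varepsilon$-optimal for $[a,a+b)$ for all $b\in\Lambda_j$.*

*Proof.* Put $\tau=\varepsilon/8$. We assign a $\tau$-optimal point $x_Q$ to each dyadic interval $Q=[i2^j,(i+1)2^j)$. If $|Q|\ge m$, let $x_Q$ be a fixed minimizer $x^*$ of $g_{\mathbb Z}$. Such a $Q$ contains $[0,m)$ or misses it, so $x^*$ minimizes $g_Q$.

Proceed to shorter intervals. An interval inherits its parent's point if that point is $\tau$-optimal for it. Otherwise we call it *marked* and let $x_Q$ minimize $g_Q$. The sum $\sum_{|Q|=2^j}g_Q(x_Q)$ starts at $\Gamma$ and stays nonnegative as $j$ decreases. Each marked $Q$ lowers it by more than $\tau|Q|$. Therefore

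$$\sum_{Q\text{ marked}}|Q|\le\Gamma/\tau. \tag{4}$$

Call a dyadic interval $Q$ *rough* if $W(Q)-W_{\mathcal C}(Q)>\tau|Q|$ for some $\mathcal C$ with $|\mathcal C|\le2$. Put $\lambda_j=\tau2^j/5$. A rough interval of length $2^j$ has $D_{\lambda_j}(Q)>\lambda_j$. By Lemma 6.1, there are at most $[\Phi(\lambda_{j+1})-\Phi(\lambda_j)]/\lambda_j$ such intervals. Summing over $j$ gives

$$\sum_{Q\text{ rough}}|Q|\le5\Gamma/\tau. \tag{5}$$

If $Q$ is not rough and is divided into consecutive intervals $I_-,I,I_+$, possibly empty, then

$$g_I(x_Q)\le g_Q(x_Q)-W(I_-)-W(I_+)\le W(I)+2\tau|Q|. \tag{6}$$

Given $a$ and $j$, let $Q$ be the dyadic interval of length $2^j$ containing $a$. Let $Q^+$ be its right neighbor of the same length, and let $c$ be their common end. Set $y_j(a)=x_Q$. Put $j$ in $B(a)$ if $Q$ or $Q^+$ is rough, or if $c$ is an end of a marked interval of length at least $2^j$.

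A rough interval $Q'$ accounts for $2|Q'|$ pairs $(a,j)$. A marked interval $Q'$ accounts for at most $2\sum_{2^j\le|Q'|}2^j\le4|Q'|$ pairs. By (4) and (5), the total is at most $14\Gamma/\tau$, which is (3).

Suppose $j\notin B(a)$. Then $Q$ is not marked, which gives (i). A dyadic interval containing exactly one of $Q$ and $Q^+$ has $c$ as an end. So $Q$ and $Q^+$ lie in the same marked intervals. The point of an interval is that of the smallest marked interval containing it, or $x^*$ if there is none. Hence $x_Q=x_{Q^+}$.

For $b\in\Lambda_j$, the interval $I=[a,a+b)$ lies in $Q\cup Q^+$. Applying (6) twice gives

$$g_I(x_Q)\le W(I\cap Q)+W(I\cap Q^+)+4\tau2^j\le W(I)+\varepsilon b,$$

which is (ii). □

## 7 Proof of the Switching Theorem

Parts (a) and (b) follow from a deterministic inequality summed over all starting points. In a finite model, let $N(a)$ be the least number of changes in a sequence $(y^b)_{b\ge1}$ with $y^b$ $\varepsilon$-optimal for $[a,a+b)$.

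**Theorem 7.1.** *In every finite model, for all $\varepsilon>0$ and all integers $k\ge1$,*

$$\varepsilon\sum_{a\in\mathbb Z}\min\{N(a),k\}\le c_k\Gamma, \tag{7}$$

$$\varepsilon\sum_{a\in\mathbb Z}N(a)\le C\sum_th_t\log(e+h_t/\varepsilon). \tag{8}$$

*Proof.* Fix $a$. On each block $\Lambda_j$ with $j\notin B(a)$, use the decision $y_j(a)$.

On a block with $j\in B(a)$, work backward from $b'=2^j$. Choose a minimizer $z$ of $g_{[a,a+b')}$ and use it for the sizes $b',b'-1,\dots$ as long as it is $\varepsilon$-optimal. If it first fails at some $b\in\Lambda_j$, record the pair $(b,b')$ and restart with $b$ in place of $b'$. Let $\mathcal P(a)$ be the set of all recorded pairs. By Lemma 6.3, a change between blocks can occur only next to a block with index in $B(a)$. Thus

$$N(a)\le2|B(a)|+|\mathcal P(a)|. \tag{9}$$

The intervals $[b,b')$ of the recorded pairs are disjoint, and both members of a pair lie in the same block. Hence

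$$\sum_{\mathcal P(a)}(1-b/b')\le\sum_{\mathcal P(a)}\log(b'/b)\le|B(a)|. \tag{10}$$

For each pair we have $W([a,a+b'))=g_{[a,a+b)}(z)+g_{[a+b,a+b')}(z)$, and $z$ fails at $b$. Therefore

$$W([a,a+b'))-W([a,a+b))-W([a+b,a+b'))>\varepsilon b. \tag{11}$$

We now turn the recorded pairs into savings. Fix $s\in(0,1/8]$, and put $\theta=s\varepsilon/4$ and $\sigma=s\log(e/s)<1/2$. For any $\mathcal P'\subset\mathcal P(a)$ and $L\ge1$, we claim that

$$Z(a,L):=\varepsilon\sum_{(b,b')\in\mathcal P',\ b'\le L}(b-sL)^+\ \le\ D_{\theta L}\big([a,a+\lfloor L\rfloor)\big). \tag{12}$$

Suppose that $p\ge1$ pairs contribute a positive term. Insert their cuts $a+b'$ and $a+b$, from right to left. The cut at $a+b$ splits the piece $[a,a+b')$, so by (11) it saves more than $\varepsilon b$. The other cuts save nonnegative amounts. The price, including the two ends, is at most $(2p+2)\theta L\le ps\varepsilon L$. This proves (12).

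For a recorded pair, the ratio $r=b/b'$ lies in $(1/2,1)$, and

$$\int_{b'}^\infty(b-sL)^+\frac{dL}{L^2}=r-s-s\log(r/s)\ge r-\sigma.$$

Summing over $\mathcal P'$ and using (10), we obtain

$$(1-\sigma)|\mathcal P'|\le|B(a)|+\frac1\varepsilon\int_1^\infty Z(a,L)\frac{dL}{L^2}. \tag{13}$$

To prove (7), choose for each $a$ a set $\mathcal P'$ with $\min\{|\mathcal P(a)|,k\}$ elements. Then $Z(a,L)\le k\varepsilon L$. Sum (13) over $a$, and apply (12) and Corollary 6.2 with $J=\mathbb Z$ and $u=k\varepsilon$. Together with (3) and (9), this gives

$$\varepsilon\sum_a\min\{N(a),k\}\le\Big(224+\frac{112+\log(1+4k/s)}{1-\sigma}\Big)\Gamma.$$

Take $s=1/(8\log^2(k+2))$. Then

$$\log(1+4k/s)\le\log k+2\log\log(k+2)+\log33,$$

and $\sigma\log(1+4k/s)$ is bounded in $k$. Since $(1-\sigma)^{-1}\le1+2\sigma$, inequality (7) follows.

To prove (8), take $\mathcal P'=\mathcal P(a)$ and $s=1/8$, so that $\theta=\varepsilon/32$. By (3), (9), (12), (13) and $\Gamma\le h_{\mathbb Z}$, it suffices to show that

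$$\int_1^\infty\sum_{|Q|=\lfloor L\rfloor}D_{\theta L}(Q)\,\frac{dL}{L^2}\le C\sum_th_t\log(e+h_t/\varepsilon). \tag{14}$$

Put $u_i=2^{2^i}\varepsilon$ for $i\ge0$. Writing $D=D_{\theta L}(Q)$, we have

$$D\le\min\{D,u_0L\}+\sum_{i\ge0}\mathbf 1_{\{D>u_iL\}}\min\{D,u_{i+1}L\}. \tag{15}$$

By Corollary 6.2, the first term contributes at most $\Gamma\log65$ to the left side of (14).

If $D>u_iL$, then $h_Q\ge W(Q)>u_i|Q|$. Let $U_i$ be the union of the finitely many intervals $Q$ with $h_Q>u_i|Q|$. On each of them, the terms with $h_t>u_i/2$ supply at least half of $h_Q$. A minimal subfamily covering $U_i$ covers no point more than twice. Hence

$$h_{U_i}\le4\sum_{t:\,h_t>u_i/2}h_t.$$

Apply Corollary 6.2 to each maximal interval $J$ of $U_i$. Since $W(J)\le h_J$ and $\log(1+u_{i+1}/\theta)\le5\cdot2^i$, the $i$th term of the sum in (15) contributes at most

$$20\cdot2^i\sum_{t:\,h_t>u_i/2}h_t.$$

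Finally, $\sum_{i:\,u_i<2h_t}2^i\le2\big(\log_2(2h_t/\varepsilon)\big)^+$. Summing over $i$ gives (14). □

*Proof of Theorem 2.2.* Fix $\bar x$ with $Ef(\bar x)<\infty$, and let $h=f(\cdot,\bar x)-\pi$. The infimum of $Eh$ over all such $\bar x$ is $\Delta$.

For $0\le a\le m-T$, let $N^T_{\varepsilon,a}$ be the number $N_\varepsilon^T$ computed from $\xi^{a+1},\dots,\xi^{a+T}$. By Lemma 5.1, it is at most the number $N(a)$ of the finite model at tolerance $\varepsilon'$. Apply (7) and let $\varepsilon'\uparrow\varepsilon$. Almost surely,

$$\varepsilon\sum_{a=0}^{m-T}\min\{N^T_{\varepsilon,a},k\}\le c_k\sum_{t=1}^mh(\xi^t).$$

Stationarity gives

$$\varepsilon(m-T+1)\,E\min\{N_\varepsilon^T,k\}\le c_k\,m\,Eh.$$

Let $m\to\infty$, then $T\to\infty$, and take the infimum over $\bar x$. This proves the first inequality in (a), and Markov's inequality gives the second. The same argument with (8) in place of (7) proves (b).

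For (c), fix a sample of size $T$ and its finite model from Lemma 5.1. Arrange the $T$ functions $g_t$ in uniformly random order, and let $\bar g^\nu$ be the average of the first $\nu$. Let $y^T$ minimize $\bar g^T$. Going backward, put $y^\nu=y^{\nu+1}$ if this point is an $\varepsilon'$-minimizer of $\bar g^\nu$ on $X$. Otherwise let $y^\nu$ minimize $\bar g^\nu$. Break ties by a fixed ordering of $X$.

The point $y^{\nu+1}$ is determined by the indices in the positions after $\nu+1$. Given those indices, the first $\nu+1$ are in uniformly random order. So, with $E'$ denoting the average over orders,

$$E'\bar g^{\nu+1}(y^{\nu+1})=E'\bar g^\nu(y^{\nu+1})\ge E'\bar g^\nu(y^\nu)+\varepsilon'E'\mathbf 1_{\{y^\nu\ne y^{\nu+1}\}}.$$

Sum over $\nu<T$, using $\bar g^1\ge0$ and $\bar g^T(y^T)\le\bar g^T(\bar x)$. By Lemma 5.1, the average of $N_\varepsilon^T$ over all reorderings of the sample is at most

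$$\frac1{\varepsilon'T}\sum_{t=1}^Th(\xi^t).$$

Exchangeability now gives $EN_\varepsilon^T\le Eh/\varepsilon'$. Let $\varepsilon'\uparrow\varepsilon$ and $T\to\infty$, and take the infimum over $\bar x$. □
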